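# Minimax Error Bounds for Local MDPs without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for Approximate Value Iteration require a function class that can fit every backed-up iterate. We show that in a finite discounted MDP whose transitions follow a known graph, it is enough to fit the optimal action-value function $Q^*$. The data are $n$ independent transitions with uniformly drawn actions, and the class $\mathcal F$ is finite. Let $H$ be the effective horizon, and let $\varepsilon$ bound the $L_i$ distance from $Q^*$ to $\mathcal F$, for $i=1$ or $2$. For uniformly sampled states at known points of $\mathbb R^d$, with bounded density and bounded jumps, we obtain an $L_i$ performance loss of order
$$\min\Big\{H,\;H^{2+d/i}\varepsilon+H^{(d+5)/2}\sqrt{\ln|\mathcal F|/n}\Big\}.$$
For fixed $d$, two actions and a fixed, large enough density bound, this is minimax optimal among learners that return stationary policies. On a vertex-transitive graph of finite degree with four states per vertex, polynomial sample complexity is possible exactly when the graph has polynomial growth. This remains so if the concentrability coefficient is promised to be at most 4. If the positions of the states are withheld, exponentially many samples are needed already for $d=1$.

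## 1 Introduction

We consider learning a near-optimal policy of a *Markov Decision Problem* (MDP) from sampled transitions and a class $\mathcal F$ of candidate value functions. Munos (2004) proposed to relate the performance of the policy to the accuracy of supervised learning, measured in weighted $L_1$ or $L_2$-norm. He did so for **Approximate Value Iteration** (AVI) under a *concentrability* hypothesis: for a distribution $\mu$ and all policies,
$$\mu P^{\pi_1}\cdots P^{\pi_m}\le h(m)\,\mu, \tag{1}$$
where $h$ grows slowly. His Lemma 3 verifies (1), with $h(m)$ of order $m^d$, for MDPs embedded in $\mathbb R^d$ with local transitions and bounded density. This is the class that arises from discretized control problems.

The accuracy in that bound must hold for every function that the iteration produces. In effect, $\mathcal F$ must be nearly closed under the Bellman operator, a property called *completeness*. Supervised learning has no such requirement, since there the class only needs to approximate the target. We ask whether approximating $Q^*$ is also enough for local MDPs. We show that it is, and we determine the cost.

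Let $X$ be the state space, with $N<\infty$ states, and $A$ the finite action space. Taking action $a$ in state $x$ produces a random reward $r\in[0,1]$ and a next state $y$ of law $p(x,a,\cdot)$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. For $f:X\times A\to\mathbb R$ and $z=(x,a)$, put
$$V_f(x)=\max_a f(x,a),\qquad \mathcal Tf(z)=\mathbb E\,[\,r+\gamma V_f(y)\mid z\,].$$
The fixed point of $\mathcal T$ is $Q^*$, and $V^*=V_{Q^*}$. A policy $\pi$ has transition matrix $P^\pi$ and value function $V^\pi$.

We are given an undirected graph on $X$, with distance $\operatorname{dist}$ and closed balls $B(x,m)$. The MDP is **local** if $p(x,a,y)>0$ implies $\operatorname{dist}(x,y)\le1$. The transition probabilities and rewards are otherwise arbitrary and unknown. No smoothness is assumed.

The **data** are $n$ independent transitions $(x,a,r,y)$ with $(x,a)\sim\nu$. Here $\nu(x,a)=\mu(x)/|A|$, and $\mu$ is a positive distribution on $X$. We write $\widehat{\mathbb E}$ for the average over the data. The case of interest is $N\gg n^2$, where no state is likely to be sampled twice.

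The norms are $\|u\|_{i,\mu}=(\sum_x\mu(x)|u(x)|^i)^{1/i}$, and similarly for $\nu$. The class $\mathcal F$ is a finite set of functions $X\times A\to[0,H]$. Its **approximation error** is
$$\varepsilon_i=\min_{f\in\mathcal F}\|f-Q^*\|_{i,\nu}.$$

Section 2 reviews earlier results and Section 3 defines the algorithm. Section 4 gives componentwise bounds, which Section 5 turns into bounds in norm. The main results are the upper bound of Theorem 1 and the lower bound of Theorem 2. Section 6 discusses computation. Proofs are in the Appendix.

## 2 Earlier results

**With completeness.** The analysis of Munos (2004) was developed by Munos (2007), Munos and Szepesvári (2008), and Chen and Jiang (2019). With concentrability coefficient $C_0$, fitted Q-iteration reaches loss $\eta$ from about $C_0H^6\ln|\mathcal F|/\eta^2$ transitions. The minimax residual method of Antos et al. (2008) needs $H^4$ in place of $H^6$ (Xie & Jiang, 2020). Xi and Xie (2026) show that both powers are tight.

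**Without completeness.** Chen and Jiang (2019) conjectured that concentrability and $Q^*\in\mathcal F$ do not allow polynomial sample complexity, and Foster et al. (2022) proved this. For policy evaluation, Jia et al. (2024) identified the obstruction as the concentrability of an aggregated model, which can be exponentially worse than that of the true MDP.

The closest positive result is the tournament of Xie and Jiang (2021). It needs only $Q^*\in\mathcal F$ and has rate $n^{-1/4}$. However, it assumes the condition $p(x,a,y)\le C_0\,\mu(y)$ of Munos (2003), which is the condition that (1) was introduced to relax. If $\mu$ is uniform and a state has at most $k$ successors, then $C_0\ge N/k$. The guarantee is therefore vacuous for large local MDPs.

Other positive results assume a second class containing density ratios (Zhan et al., 2022) or a partial form of completeness (Zanette, 2023). Van der Laan et al. (2026) study tournaments for policy evaluation. We know of no earlier guarantee for local MDPs with arbitrary stochastic transitions that is independent of $N$ and assumes only that $\mathcal F$ approximates $Q^*$.

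**Borrowed ideas.** Pairwise selection comes from density estimation (Devroye & Lugosi, 2001), and Xie and Jiang (2021) applied it to value functions. Dividing by a supersolution before locating a maximum is classical in partial differential equations (Protter & Weinberger, 1967). Here it takes the place of the total variance argument of Azar et al. (2013). Our score is based on the second-order inequality used by Cesa-Bianchi et al. (2007). Our lower bound hides transition types that a single sample cannot reveal, as do Foster et al. (2022), Jia et al. (2024), and Xi and Xie (2026).

## 3 The selection operator

In Sections 3 and 4, rewards and value functions are divided by $H$, so that $r\in[0,1/H]$ and $f\in[0,1]$. The temporal difference of $f$ on a transition is
$$\delta_f=f(x,a)-r-\gamma V_f(y)\in[-1,1].$$

Put $\lambda=1-\frac1{3H}$. The **peaks** of a function $t\ge0$ on $X\times A$ form the set
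$$E(t)=\Big\{(x,a):\ t(x,a)>\lambda\max_{y\in B(x,1),\,b\in A}t(y,b)\Big\}.$$
Suppose that the disagreement between two candidates peaks at $z$. Every possible next state then gives a smaller discounted disagreement, so the two candidates cannot both satisfy the Bellman equation at $z$. Peaks can be located from the graph alone, and we test the candidates there.

Let $\omega(s)=1+s-s^2/2$. On $[0,1]$ this function is increasing and concave, with values in $[1,3/2]$. Fix a clipping level $\tau\in(0,1]$. For an ordered pair $(f,g)$ of candidates, define on $X\times A$
$$t=\frac{|f-g|}{\omega(g)},\qquad \sigma=\operatorname{sign}(f-g),\qquad \alpha=1+\sigma t(1-g),\qquad \rho=\frac{\min(t,\tau)}{60}\,\mathbf 1_{E(t)} .$$
Then $t\in[0,1]$ and $\alpha\in[0,2]$. The pair provides a test function for each of its members:
$$w_{f,g}=\sigma\rho\ \ \text{for } f,\qquad w'_{f,g}=-\sigma\alpha\rho\ \ \text{for } g.$$

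The tests that $f$ must face are $W_f=\{w_{f,g},\,w'_{g,f}:g\in\mathcal F\}$. Its **score** is
$$S(f)=\max_{w\in W_f}\widehat{\mathbb E}\,\psi\big(w(z),\delta_f\big),\qquad \psi(w,\delta)=w\delta-w^2\Big(\delta^2+\frac1H\Big).$$
The **peak tournament** selects $\hat f\in\arg\min_{f\in\mathcal F}S(f)$ and returns a policy $\hat\pi$ greedy with respect to $\hat f$.

## 4 Componentwise bounds

The geometry enters through two constants:
$$C=|A|\max_y\sum_x\lambda^{\operatorname{dist}(x,y)}\frac{\mu(x)}{\mu(y)},\qquad K=|A|\max_y\frac{\mu(B(y,1))}{\mu(y)}.$$
For uniform $\mu$, $C$ is a discounted count of the state-action pairs within distance about $H$ of a state. For $u\ge0$ on $X\times A$, define the envelope
$$u^\sharp(x)=\max_{y,b}\lambda^{\operatorname{dist}(x,y)}u(y,b).$$

The first lemma says that a function is controlled by its values at its peaks.

**Lemma 1.** *For every $u\ge0$ and $i\in\{1,2\}$,*
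$$u^\sharp=(u\mathbf 1_{E(u)})^\sharp\qquad\text{and}\qquad \|u^\sharp\|_{i,\mu}\le C^{1/i}\|u\|_{i,\nu}.$$

The envelope also controls the performance of a greedy policy.

**Lemma 2.** *If the MDP is local and $\pi$ is greedy with respect to $f$, then $V^*-V^\pi\le3H\,|f-Q^*|^\sharp$.*

The next inequality is the main step. It holds for each individual transition, so it needs no information about the transition probabilities.

**Lemma 3.** *For a pair $(f,g)$, let $\Phi_{f,g}=t\min(t,\tau)\mathbf 1_{E(t)}$. For every $z=(x,a)$, $r\in[0,1/H]$ and $y\in B(x,1)$,*
$$\psi\big(w_{f,g}(z),\delta_f\big)+\psi\big(w'_{f,g}(z),\delta_g\big)\ \ge\ \frac{\Phi_{f,g}(z)}{240H}. \tag{2}$$

The weight $\omega$ makes transitions with large temporal differences carry a larger signal. This pays for the terms $w^2\delta^2$ in (2) and leads to the optimal power of $H$.

## 5 Performance bounds in $L_1$ and $L_2$-norms

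We return to the original scale, with rewards in $[0,1]$.

**Theorem 1.** *Let the MDP be local for the given graph, and put $L=\ln(3|\mathcal F|)$. Run the peak tournament with $\tau=1$ if $i=2$, and with $\tau=\min\{1,\sqrt{CHL/n}\}$ if $i=1$. Then, for a universal constant $c$,*
$$\mathbb E\,\|V^*-V^{\hat\pi}\|_{i,\mu}\ \le\ c\left[H^2(CK)^{1/i}\,\varepsilon_i+H^{5/2}\sqrt{\frac{CL}{n}}\,\right]. \tag{3}$$

The first term has the form of the AVI bound of Munos (2004). The difference is that $\varepsilon_i$ measures the approximation of the single function $Q^*$. In particular, enlarging $\mathcal F$ can only decrease this term. The algorithm does not need to know $\varepsilon_i$, and for $i=2$ it does not need to know $\mu$.

### 5.1 Is the volume factor needed?

The constant $C$ depends on the graph, and the true coefficient $h(m)$ in (1) may be far smaller. One might hope to replace $C$ by the true coefficient. This is impossible.

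**Theorem 2.** *Let $H\ge4$. Let $G$ be a connected graph with $|G|\ge2$ vertices, degrees at most $k$ and radius at most $H$. Let $n,\ell\ge1$ be integers, $\varepsilon\ge0$ and $i\in\{1,2\}$. Take $J\ge40n^2$ disjoint copies of $G$, with $J$ a multiple of $\ell$. Place four states on each vertex, and call two states neighbors if they lie on equal or adjacent vertices. Let $\mu$ be uniform and $|A|=2$.*

*There are a class $\mathcal F$ of size $2^\ell$ and a family of local MDPs such that:*

1. *Every MDP in the family has $\varepsilon_i\le\varepsilon$.*
2. *Every MDP in the family splits into closed blocks of at most four states. In particular, (1) holds with $h(m)=4$.*
3. *Any learner that maps $n$ transitions to a stationary, possibly randomized, policy $\hat\pi$ satisfies, on some MDP in the family,*
$$\mathbb E\,\|V^*-V^{\hat\pi}\|_{1,\mu}\ \ge\ c_k\min\left\{H,\ H^2|G|^{1/i}\varepsilon+H^{5/2}\sqrt{\frac{|G|\,\ell}{n}}\right\}, \tag{4}$$
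*where $c_k>0$ depends only on $k$.*

The conclusion persists if edges are added to the known graph, because the same MDPs remain local. In Euclidean space the two theorems match.

**Corollary 1.** *Fix $d\ge1$ and $\kappa\ge4\cdot3^d$, and let $H\ge\max(4,d)$. Consider MDPs with two actions whose states are known points of $\mathbb R^d$. Assume that jumps have length at most a known $r_0$, that every cube of side $r_0$ contains at most $\kappa$ states, and that $\mu$ is uniform. Over all such problems with $|\mathcal F|\le2^\ell$ ($\ell\ge1$) and $\varepsilon_i\le\varepsilon$, the minimax expected $L_{i,\mu}$ loss of a learned stationary policy is*
$$\Theta\Big(\min\Big\{H,\ H^{2+d/i}\varepsilon+H^{(d+5)/2}\sqrt{\ell/n}\Big\}\Big),$$
*with constants depending only on $d$ and $\kappa$.*

Thus, when $Q^*\in\mathcal F$, a loss $\eta$ below a small multiple of $H$ costs $\Theta(H^{d+5}\ln|\mathcal F|/\eta^2)$ transitions. For homogeneous geometries we obtain an exact criterion.

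**Corollary 2.** *Let $\mathbb G$ be an infinite, connected, vertex-transitive graph of finite degree. Consider finite MDPs with two actions whose states lie on known vertices of $\mathbb G$, at most four per vertex, and whose transitions lead to the same or an adjacent vertex. Let $\mu$ be uniform and $Q^*\in\mathcal F$.*

*A stationary policy with expected $L_{1,\mu}$ loss at most $\eta$ can be learned from $\operatorname{poly}(H,1/\eta,\ln|\mathcal F|)$ transitions if and only if $\mathbb G$ has polynomial volume growth. The same equivalence holds for the subclass satisfying (1) with $h(m)=4$.*

For a Cayley graph, the condition means that the group is virtually nilpotent (Gromov, 1981).

### 5.2 Illustration on chains

Take $N$ uniformly sampled states on a line, two actions, and moves of at most three positions. The probabilities and rewards may vary arbitrarily from one state to the next. This includes the Chain Walk studied by Munos (2004). Suppose that $Q^*\in\mathcal F$.

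If the learner knows the order of the states, then $C=O(H)$. By Theorem 1, $O(H^6L/\eta^2)$ transitions suffice for loss $\eta$, whatever $N$ is.

Now suppose that such an order exists but is not disclosed. Apply Theorem 2 to the complete binary tree of depth $\lfloor H\rfloor$, with $\ell=1$ and $\varepsilon=0$. Numbering the states block by block turns each hard MDP into a chain of the above kind. Yet every learner with $n\le H^3\,2^{\lfloor H\rfloor}$ has loss at least $c_3H$, although $\mathcal F$ contains only two functions.

In the analysis of AVI, the embedding serves only to verify (1). Without completeness, giving it to the learner reduces the sample complexity from exponential to polynomial.

## 6 Algorithms

### 6.1 Selection among candidates

Deciding whether a sampled pair is a peak only requires the values of two candidates on one neighborhood. For uniform $\mu$, the tournament therefore takes $O(|\mathcal F|^2nK)$ operations and function evaluations. It is efficient for choosing among value functions trained on separate data. For exponentially large classes, Theorem 1 is only a statistical guarantee.

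### 6.2 Policy evaluation with linear features

For evaluating a fixed policy with linear features, enumeration can be avoided. In general MDPs, realizability and a well-conditioned feature covariance do not suffice for this task (Wang et al., 2021). Estimators of the least-squares temporal difference type need an additional invertibility condition (Perdomo et al., 2022). Tests supported on peaks remove this condition.

**Theorem 3.** *Let the MDP be local for the given graph, $\mu$ uniform, and $\pi$ a given deterministic policy. Suppose that $Q^\pi=\phi\cdot\theta^*$, where the known features $\phi:X\times A\to\mathbb R^D$ satisfy $|\phi|\le1$ and $\mathbb E_\nu[\phi\phi^\top]\succeq\sigma_0I$ for a known $\sigma_0>0$. Let $\eta,p_0\in(0,1)$.*

*There is an algorithm that, with probability at least $1-p_0$, returns $\hat\theta$ with $\|\phi\cdot\hat\theta-Q^\pi\|_\infty\le\eta$. Its numbers of transitions, arithmetic operations and $D\times D$ eigendecompositions are polynomial in $D$, $H$, $C$, $1/\sigma_0$, $1/\eta$ and $\ln(1/p_0)$.*

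Write $\phi'=\phi(y,\pi(y))$. The algorithm uses parameters $\rho_0,\kappa_0,n_0$ given in the Appendix. Start from $\Sigma=\rho_0I$. While the least eigenvalue of $\Sigma$ is below $\kappa_0^2$, perform round $j=1,2,\dots$:

1. Take a unit eigenvector $u$ for that eigenvalue, and put $w=(\phi\cdot u)\mathbf 1_{E(|\phi\cdot u|)}$.
2. From $n_0$ fresh transitions, compute $a_j=\widehat{\mathbb E}[w(\phi-\gamma\phi')]$ and $b_j=\widehat{\mathbb E}[wr]$.
3. Add $a_ja_j^\top$ to $\Sigma$.

The output is $\hat\theta=\Sigma^{-1}\sum_ja_jb_j$.

## 7 Conclusion

For local MDPs with known geometry, the performance of batch learning can be bounded by the $L_1$ or $L_2$ error of approximating $Q^*$ alone. The volume of balls of radius about $H$ governs both the number of samples and the amplification of that error. In $\mathbb R^d$ the resulting exponents are exact.

We have not shown that control with a linear class can be done in polynomial time. It also remains open whether long trajectories reduce the volume factor, since Theorem 2 relies on isolated transitions.

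## A Appendix: proofs

**Proof of Lemma 1.** Let $u(y,b)>0$. If $(y,b)$ is not a peak, some pair whose state lies in $B(y,1)$ has value at least $u(y,b)/\lambda$. Move to that pair and repeat. The values increase strictly, so after some number $m\ge0$ of moves we reach a peak $(y',b')$. Then $\operatorname{dist}(y,y')\le m$ and $u(y,b)\le\lambda^mu(y',b')$. By the triangle inequality,
$$\lambda^{\operatorname{dist}(x,y)}u(y,b)\le\lambda^{\operatorname{dist}(x,y')}u(y',b').$$
Hence $u^\sharp\le(u\mathbf 1_{E(u)})^\sharp$, and the reverse inequality is immediate. For the second claim,
$$\|u^\sharp\|_{i,\mu}^i\le\sum_{y,b}u(y,b)^i\sum_x\mu(x)\lambda^{\operatorname{dist}(x,y)}\le C\|u\|_{i,\nu}^i.\qquad\square$$

**Proof of Lemma 2.** Put $\Gamma(y)=V^*(y)-Q^*(y,\pi(y))$. Then $V^*-V^\pi=\sum_{m\ge0}\gamma^m(P^\pi)^m\Gamma$. Since $\pi$ is greedy, $\Gamma(y)\le2\max_b|f-Q^*|(y,b)$.

By locality, $(P^\pi)^m(x,\cdot)$ is supported on $B(x,m)$. On that ball, $\Gamma\le2\lambda^{-m}|f-Q^*|^\sharp(x)$. Finally, $\sum_m(\gamma/\lambda)^m=\lambda/(\lambda-\gamma)\le3H/2$. $\square$

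**Proof of Lemma 3.** Both sides vanish if $z\notin E(t)$. Let $z\in E(t)$, and write $t,\sigma,\alpha,\rho$ for their values at $z$. Note that $t>0$. Let $Y_f=r+\gamma V_f(y)$ and $Y_g=r+\gamma V_g(y)$. Both lie in $[0,1]$.

Since $z$ is a peak and $\omega$ is increasing, every action $b$ satisfies
$$|f-g|(y,b)\le\frac t\lambda\,\omega(g(y,b))\le\frac t\lambda\,\omega(V_g(y)).$$
The same bound therefore holds for $|V_f(y)-V_g(y)|$.

Concavity and $\omega(0)=1$ give the first inequality below. Monotonicity gives the second, and $\omega\le3/2$ gives the third:
$$\gamma\,\omega(V_g(y))\le\omega(\gamma V_g(y))-\frac1H\le\omega(Y_g)-\frac1H\le\lambda\Big(\omega(Y_g)-\frac1{2H}\Big).$$
Thus $|Y_f-Y_g|\le t\big(\omega(Y_g)-\frac1{2H}\big)$.

As $\omega$ is quadratic and $Y_g=g(z)-\delta_g$,
$$\omega(Y_g)=\omega(g(z))-(1-g(z))\delta_g-\delta_g^2/2.$$
It follows that
$$\sigma(\delta_f-\delta_g)=t\,\omega(g(z))-\sigma(Y_f-Y_g)\ \ge\ t\Big[(1-g(z))\delta_g+\frac{\delta_g^2}2+\frac1{2H}\Big].$$
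With $Z=\sigma(\delta_f-\alpha\delta_g)$, we obtain
$$\frac t2\Big(\delta_g^2+\frac1H\Big)\le Z\le3. \tag{5}$$

The left side of (2) equals
$$\rho Z-\rho^2\Big[\delta_f^2+\frac1H+\alpha^2\Big(\delta_g^2+\frac1H\Big)\Big].$$
We have $\delta_f^2=(\alpha\delta_g+\sigma Z)^2\le8\delta_g^2+6Z$. So the bracket is at most $6Z+12(\delta_g^2+1/H)$, which is at most $30Z/t$ by (5). Since $\rho\le t/60$, the whole expression is at least $\rho Z/2$. By (5) again,
$$\frac{\rho Z}2\ge\frac{\rho t}{4H}=\frac{\Phi_{f,g}(z)}{240H}.\qquad\square$$

**Proof of Theorem 1.** We work in the scale of Section 3, so $\varepsilon_i$ is also divided by $H$. Let $g\in\mathcal F$ attain $\varepsilon_i$, and put $e=g-\mathcal Tg$, so that $e(z)=\mathbb E[\delta_g\mid z]$. By locality,
$$\|\mathcal Tg-\mathcal TQ^*\|_{i,\nu}^i\le\sum_x\mu(x)\sum_{y\in B(x,1)}\sum_b|g-Q^*|^i(y,b)\le K\varepsilon_i^i .$$
Hence $\|e\|_{i,\nu}\le2K^{1/i}\varepsilon_i$. Define
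$$\Lambda=\mathbb E_\nu\min\{He^2/4,\ \tau|e|\}.$$

*Step 1: the score of $g$ is small.* Every $w\in W_g$ is independent of the data and satisfies $|w|\le\tau/30$. We use $\exp(s-s^2)\le1+s$ for $|s|\le1/2$, and $\exp(-s)\le1/(1+s)$ for $s\ge0$. They give
$$\mathbb E[\exp\psi(w,\delta_g)\mid z]\le\frac{1+we}{1+w^2/H}\le1+\Big(we-\frac{w^2}H\Big)_+\le1+\min\{He^2/4,\ \tau|e|\}.$$
Thus $\mathbb E\exp(n\widehat{\mathbb E}\psi(w,\delta_g))\le\exp(n\Lambda)$. Let $s\ge0$. By Markov's inequality and a union bound,
$$S(g)\le\Lambda+(L+s)/n,$$
except with probability at most $2|\mathcal F|\exp(-L-s)$.

*Step 2: $\hat f$ is close to $g$ at the peaks.* Average (2) over the data for the pair $(\hat f,g)$. This gives
$$\widehat{\mathbb E}\,\Phi_{\hat f,g}\le240H\,\big(S(\hat f)+S(g)\big)\le480H\,S(g).$$
Each $\Phi_{f,g}$ takes values in $[0,1]$, so $\exp(-\Phi_{f,g})\le1-\Phi_{f,g}/2$. By Markov's inequality, all $f\in\mathcal F$ satisfy
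$$\mathbb E_\nu\Phi_{f,g}\le2\widehat{\mathbb E}\,\Phi_{f,g}+2(L+s)/n,$$
except with probability at most $|\mathcal F|\exp(-L-s)$.

Let $M=\mathbb E_\nu\Phi_{\hat f,g}$, which is random through $\hat f$. With probability at least $1-\exp(-s)$, we have $M\le962H(\Lambda+(L+s)/n)$. Integrating over $s$ and using $L\ge1$,
$$\mathbb EM\le962H\,(\Lambda+2L/n). \tag{6}$$

*Step 3: from the peaks to the policy.* Let $t$ belong to the pair $(\hat f,g)$, and put $u=t\mathbf 1_{E(t)}$. Since $|\hat f-g|\le\frac32t$, Lemmas 1 and 2 give
$$\|V^*-V^{\hat\pi}\|_{i,\mu}\le3H\Big(\tfrac32\|u^\sharp\|_{i,\mu}+C^{1/i}\varepsilon_i\Big). \tag{7}$$

For $i=2$ we have $\tau=1$, $M=\|u\|_{2,\nu}^2$ and $\Lambda\le HK\varepsilon_2^2$. Lemma 1, Jensen's inequality and (6) give, for a universal $c'$,
$$\mathbb E\|u^\sharp\|_{2,\mu}\le\sqrt{C\,\mathbb EM}\le c'\Big(H\sqrt{CK}\,\varepsilon_2+\sqrt{CHL/n}\Big).$$

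For $i=1$ we may assume $\tau=\sqrt{CHL/n}<1$, since otherwise (3) is trivial. Write $u=u_1+u_2$ with $u_1=u\mathbf 1_{u>\tau}$. Then $\|u_1\|_{1,\nu}\le M/\tau$ and $\|u_2\|_{2,\nu}^2\le M$. Applying Lemma 1 to each part,
$$\|u^\sharp\|_{1,\mu}\le CM/\tau+\sqrt{CM}\le2CM/\tau+\tau.$$
Here $\Lambda\le2\tau K\varepsilon_1$, so (6) gives $\mathbb E\|u^\sharp\|_{1,\mu}\le c'(HCK\varepsilon_1+\tau)$.

In both cases, substituting in (7) and returning to the original scale proves (3). $\square$

**Proof of Theorem 2.** Each copy of $G$ receives a hidden color, which activates a set of disjoint arcs. Averaged over colors, the arcs carry all the mass to one root, and only the root is informative about $Q^*$. In each actual MDP, the mass stays inside small blocks.

*Step 1: colors.* Take a spanning tree of $G$ with root $o$ and depth at most $H$. For $v\ne o$, let $F(v)$ be the parent of $v$. Let $F(o)$ be a child of $o$.

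Color the tree edges properly with $1,\dots,k$. For $v\neq o$, give the arc $v\to F(v)$ the color of its edge. Give the arc $o\to F(o)$ the color $k+1$. We reserve one more color, $0$, so there are $\bar k=k+2\ge3$ colors. Put
$$q=\frac1{4\bar k},\qquad \varrho=\frac{\gamma q}{1/H+\gamma q},\qquad u(v)=\varrho^{\operatorname{depth}(v)}.$$
Then
$$\varrho=\gamma(1-q)\varrho+\gamma q,\qquad u(v)\ge\varrho^H\ge\exp\Big(-\frac1{\gamma q}\Big)\ge\exp(-6\bar k). \tag{8}$$

*Step 2: transitions.* Fix $0\le\Delta\le1/(28\bar k)$. Consider one copy, with a sign $s\in\{-1,1\}$ and a color $j$. Two numbers $\theta$ and $\chi$, depending on $s$ but not on $j$, will be chosen in Step 4. They satisfy
$$|\theta|\le4\Delta/H,\qquad|\chi|\le12\bar k\Delta/H. \tag{9}$$

The states on vertex $v$ are $x_v,\ x'_v,\ \top_v,\ \bot_v$. The last two are absorbing, with rewards $1$ and $0$. The other moves are listed below, and all remaining probability goes to staying in place.

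- Under either action, $x_v$ moves to $x_{F(v)}$ with probability $1/4$ if the arc $v\to F(v)$ has color $j$.
- Under either action and for every color, $x_o$ moves to $\top_o$ with probability $(\frac12+\theta)/H$, and to $\bot_o$ with probability $(\frac12-\theta)/H$.
- If $j=0$, action 1 moves $x'_v$ to $x_v$ with probability $1/4$, and action 2 moves it to each of $\top_v,\bot_v$ with probability $1/8$.

Every state stays in place with probability at least $1/2$. Arcs of the same color have no common endpoint, so property 2 holds.

*Step 3: values and rewards.* Let $f_s=H$ on $\top_v$ and $f_s=0$ on $\bot_v$. With $U_v=H/2+\max(s,0)\Delta\varrho\,u(v)$, put
$$\begin{aligned}
f_s(x_v,\cdot)&=H/2+s\Delta u(v),\\
f_s(x'_v,1)&=\tfrac12+\gamma(1-q)U_v+\gamma q\,\big(H/2+s\Delta u(v)\big),\\
f_s(x'_v,2)&=\tfrac12+\gamma(1-q)U_v+\gamma q\,H/2 .
\end{aligned}$$
These values are within $\Delta$ of $H/2$. By (8), $V_{f_s}(x'_v)=U_v$. Moreover,
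$$f_s(x'_v,1)-f_s(x'_v,2)=s\,\gamma q\Delta u(v). \tag{10}$$

Let $Q=f_s$, except that $Q(x_o,\cdot)=f_s(x_o,\cdot)-\chi$ when $j=k+1$. Define the mean reward
$$R(x,a)=Q(x,a)-\gamma\sum_yp(x,a,y)V_Q(y).$$
Then $Q^*=Q$. At the states $x_v$ and $x'_v$, (9) and $H\ge4$ give
$$|R-\tfrac12|\le2\Delta+2|\chi|+|\theta|\le7\bar k\Delta\le\tfrac14 .$$

At these states, let the reward be a fair coin in $\{0,1\}$ when the state changes. When the state stays, let the reward be Bernoulli with mean $\frac12+(R-\frac12)/p(x,a,x)$, which lies in $[0,1]$. The mean reward is then $R$. The probabilities of observing $(y,r=1)$ and $(y,r=0)$ are
$$\tfrac12\,p(x,a,y)\pm\big(R(x,a)-\tfrac12\big)\mathbf 1_{y=x}. \tag{11}$$
This expression is affine in $(p,R)$.

*Step 4: averaging over colors.* Let $\bar R$ be the average of $R$ over a uniform color $j$. In the averaged kernel, each arc has probability $q$.

When $j=k+1$, no other state can move to $x_o$. So $\chi$ affects $R$ only at $x_o$. By (8) and the definition of $f_s$, we get $\bar R=\frac12$ at every $x'_v$, and at every $x_v$ with $v\ne o$. At the root,
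$$\bar R(x_o,\cdot)-\tfrac12=s\Delta\zeta-\gamma\theta-\chi\xi/\bar k,$$
where
$$\zeta=\frac{1+\gamma}H+\gamma q(1-\varrho)\le\frac3H,\qquad \xi=1-\gamma\Big(\frac34-\frac1H\Big)\ge\frac14 .$$

We use one of two choices:
$$\text{(a)}\ \ \chi=0,\ \ \theta=s\Delta\zeta/\gamma;\qquad\qquad\text{(b)}\ \ \theta=0,\ \ \chi=s\bar k\Delta\zeta/\xi .$$
Both satisfy (9) and give $\bar R(x_o,\cdot)=\frac12$. By (11), the color-averaged law of one observation depends on $s$ only through the probabilities of moving from $x_o$ to $\top_o$ and $\bot_o$. In case (b) it does not depend on $s$ at all.

*Step 5: the family.* Divide the $J$ copies into $\ell$ equal groups. Give each group a sign and each copy a color. Let $\mathcal F$ consist of the functions that equal $f_1$ or $f_{-1}$ on each group. Draw all signs and colors independently and uniformly.

In case (a), $Q^*\in\mathcal F$. We take
$$\Delta=\min\Big\{\frac1{28\bar k},\ \frac1{80}\sqrt{H^3|G|\ell/n}\Big\}.$$
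In case (b), the states $x_o$ have total mass $1/(4|G|)$, so $\varepsilon_i\le12\bar k\Delta/(H|G|^{1/i})$. We take
$$\Delta=\min\Big\{\frac1{28\bar k},\ \frac{H|G|^{1/i}\varepsilon}{12\bar k}\Big\}.$$
Property 1 holds in both cases. We use the case with the larger $\Delta$.

*Step 6: the signs cannot be recovered.* Fix the sign vector $\mathbf s$. Let $\mathbb P_{\mathbf s}$ be the law of the data, with the colors averaged out. Let $\bar{\mathbb P}_{\mathbf s}$ be the law of $n$ independent color-averaged observations.

The sampled state-action pairs have the same law under both. Given pairs that lie in distinct copies, the observations also have the same law. Hence the total variation distance between $\mathbb P_{\mathbf s}$ and $\bar{\mathbb P}_{\mathbf s}$ is at most $n^2/(2J)\le1/80$.

Let $\mathbf s'$ differ from $\mathbf s$ in one group. In case (b), $\bar{\mathbb P}_{\mathbf s}=\bar{\mathbb P}_{\mathbf s'}$. In case (a), the states $x_o$ of that group have mass $1/(4|G|\ell)$. The Kullback–Leibler divergence between Bernoulli laws of means $\frac12\pm\theta$ is at most $16\theta^2$ for $|\theta|\le\frac14$. Therefore
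$$\mathrm{KL}(\bar{\mathbb P}_{\mathbf s}\,\|\,\bar{\mathbb P}_{\mathbf s'})\le\frac n{4|G|\ell}\cdot\frac{16\theta^2}H\le\frac{64n\Delta^2}{H^3|G|\ell}\le\frac1{100}.$$
By Pinsker's inequality, in both cases the total variation distance between $\mathbb P_{\mathbf s}$ and $\mathbb P_{\mathbf s'}$ is at most $\sqrt{1/200}+1/40<0.1$.

*Step 7: the loss.* By (10), the optimal action at $x'_v$ is determined by the sign of its group. By Step 6, an action drawn from $\hat\pi$ at any given $x'_v$ is wrong with probability at least $0.45$. The probability that it is wrong and that the color of the copy is not $0$ is at least $0.45-1/3>0.1$.

When the color is not $0$, the state $x'_v$ is absorbing. The loss there is then $H\gamma q\Delta u(v)$ times the probability that $\hat\pi$ gives to the wrong action. The states $x'_v$ have total mass $1/4$. Averaging over the family,
$$\mathbb E\|V^*-V^{\hat\pi}\|_{1,\mu}\ge\frac{\gamma q\exp(-6\bar k)}{40}\,H\Delta .$$
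Some member of the family has at least this expected loss, and our choice of $\Delta$ gives (4). $\square$

**Proof of Corollary 1.** Join two states when their Euclidean distance is at most $r_0$. Then $|B(y,m)|\le\kappa(2m+1)^d$. Hence $K\le2\kappa3^d$, and
$$C=2\max_y\,(1-\lambda)\sum_{m\ge0}\lambda^m|B(y,m)|=O(H^d).$$
Theorem 1 and the trivial bound $H$ give the upper bound.

For the lower bound, rescale so that $r_0=3/2$. Let $G$ be the grid $\{0,\dots,\lfloor H/d\rfloor\}^d$. It has radius at most $H$, degrees at most $2d$, and at least $\max\{2,(H/d)^d\}$ vertices. Place disjoint copies of $G$ in $\mathbb Z^d$, with the four states of each vertex within distance $1/4$ of it. Jumps have length at most $3/2$, and a cube of side $3/2$ contains at most $4\cdot3^d$ states. Apply Theorem 2 and $\|\cdot\|_{1,\mu}\le\|\cdot\|_{2,\mu}$. $\square$

**Proof of Corollary 2.** If the growth is polynomial, the previous computation shows that $C$ is polynomial in $H$, and Theorem 1 applies.

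Conversely, let $H\ge4$ be an integer and let $G$ be a ball of radius $H$ in $\mathbb G$. The graph $\mathbb G$ contains arbitrarily many disjoint copies of $G$. Apply Theorem 2 with $\ell=1$ and $\varepsilon=0$. Reaching loss $\eta=c_k$ requires $n\ge H^5|G|$, even on MDPs with $h(m)=4$. A polynomial bound on $n$ thus gives a polynomial bound on $|G|$. $\square$

**Proof of Theorem 3.** Since $Q^\pi\in[0,H]$, we have $|\theta^*|\le H/\sqrt{\sigma_0}$. Put
$$\kappa_0=\frac{\sigma_0}{3HC},\qquad\rho_0=\frac{\kappa_0^2\,\eta\sqrt{\sigma_0}}{2H}.$$
Let $J$ be the least positive integer with $2^J>(1+4J/\rho_0)^D$. Then $J=O(D\ln(2D/\rho_0))$. We allow at most $J$ rounds, and put $\xi=\kappa_0^2\eta/(4J)$.

Consider one round, conditionally on the earlier ones. At a peak of $|\phi\cdot u|$, locality gives $|\phi'\cdot u|\le|\phi\cdot u|/\lambda$. So every transition satisfies
$$2\ \ge\ w\,(\phi-\gamma\phi')\cdot u\ \ge\ (1-\gamma/\lambda)\,w^2\ \ge\ \frac{2w^2}{3H}.$$
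By Lemma 1, $\sigma_0\le\|\phi\cdot u\|_{2,\nu}^2\le C\|w\|_{2,\nu}^2$. Hence $\mathbb E[a_j\cdot u]\ge2\kappa_0$.

By the Bellman equation for $\pi$, the variable $w\,[(\phi-\gamma\phi')\cdot\theta^*-r]$ has mean zero. Its absolute value is at most $H$. Take $n_0=\lceil2(H/\xi)^2\ln(3J/p_0)\rceil$. Since $\xi\le\kappa_0$, Hoeffding's inequality shows that, with probability at least $1-p_0$, all rounds satisfy
$$a_j\cdot u\ge\kappa_0,\qquad|a_j\cdot\theta^*-b_j|\le\xi .$$

On this event, each round multiplies $\det\Sigma$ by
$$1+a_j^\top\Sigma^{-1}a_j\ge1+(a_j\cdot u)^2/\kappa_0^2\ge2.$$
Since $|a_j|\le2$, completing $J$ rounds would give $2^J\rho_0^D\le(\rho_0+4J)^D$, contrary to the choice of $J$. So the algorithm stops earlier, with $\Sigma\succeq\kappa_0^2I$. Finally,
$$\Sigma(\theta^*-\hat\theta)=\rho_0\theta^*+\sum_ja_j\,(a_j\cdot\theta^*-b_j).$$
Hence $|\theta^*-\hat\theta|\le(\rho_0H/\sqrt{\sigma_0}+2J\xi)/\kappa_0^2=\eta$, and the error bound follows from $|\phi|\le1$. Each evaluation of $w$ examines at most $K\le C/\lambda$ pairs, so the total cost is polynomial. $\square$
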